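\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\usepackage{algorithm,algpseudocode}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\Reg{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Trade-Off Between Convergence Speed and Cost in Lyapunov-Based Economic MPC and Its Application to HVAC Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Hu proved that economic MPC with a Lyapunov decrease every $m$ steps is recursively feasible and convergent. This paper obtains stronger guarantees with a modified scheme. Under their assumptions, which include a controllable linearization but not dissipativity, the scheme is feasible and exponentially stable with any prescribed contraction per $m$ steps. For Lipschitz costs, possibly nonconvex and time-varying, its cost with horizon $N$ exceeds that of the best trajectory obeying the same decay bound by $O(1+m/N)$. This estimate holds near the set-point for every such nonlinear plant, and globally for linear plants with convex constraints. On larger regions it holds uniformly if and only if uniformly bounded regret is attainable in hindsight. For time-varying costs, no controller with $N$ steps of preview improves the order $m/N$. For a fixed cost, on the regions where the uniform estimate holds, the largest possible saving is determined up to a remainder bounded in $m$. The results apply to a two-zone building model throughout a given temperature range.
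\end{abstract}

\section{Introduction}
A building controller has to bring each zone to the temperature chosen by its occupants while using little energy. These goals conflict when the chosen temperature is not the cheapest one to maintain, because energy is then saved by arriving late. Economic model predictive control (MPC) minimizes the operating cost directly. Its designer needs to know how much can be saved at a given speed of convergence, and which horizon is needed to save it.

Most performance results for economic MPC concern convergence to an economically optimal regime. Strict dissipativity gives stability \cite{AAR} and non-averaged performance bounds, for steady states \cite{GP} and for periodic orbits \cite{MSMA}. Turnpike assumptions play the same role for time-varying problems \cite{GPi}. These hypotheses generally fail at a set-point that is imposed from outside.

Convergence can instead be enforced by Lyapunov-based constraints \cite{HLC,Z}. Wang and Hu \cite{WH} require a decrease only every $m$ steps. Their main result \cite[Theorem 2]{WH} is recursive feasibility and asymptotic convergence. Dong, Angeli and Strbac \cite{DAS} obtain asymptotic stability under a controlled dissipativity assumption. Both papers bound the long-run average cost, which does not depend on the transient, and examine the trade-off between speed and cost by simulation.

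A related literature compares online decisions with the best decisions in hindsight. Lin, Goel and Wierman \cite{LGW} obtain the competitive ratio $1+O(1/N)$ for nonconvex optimization with switching costs, using randomization and a growth condition on the costs. Regret bounds for constrained nonlinear MPC are derived in \cite{LHQLW} from decaying sensitivity of optimal solutions.

This paper improves the main result of \cite{WH}. The convergence requirement is expressed by a decaying bound, called an envelope, and the closed loop is compared with \emph{all} trajectories inside that envelope. The scheme is feasible and exponentially stable on the domain of \cite{WH}. For Lipschitz costs its regret is $O(1+m/N)$ if the envelope is small, or if the plant is linear with convex constraints. For other plants and envelopes, the bound is multiplied by a factor that measures the regret which even hindsight cannot avoid. For time-varying costs, neither this factor nor the order $m/N$ can be removed. When the factor is uniformly bounded and the cost is fixed, the best saving equals $cm+O(1)$ for a constant $c$ that we identify. If $c>0$, a horizon of order $1/\varepsilon$ therefore collects the fraction $1-\varepsilon$ of the best saving for all large $m$, although the transient is then much longer than the horizon.

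Several ingredients are known. Prescribed error bounds underlie funnel MPC \cite{D}. Cyclic horizons appear in \cite{KF,WMA}, and a related multi-step scheme is used in \cite{MG} to prevent profitable moves from being postponed. Comparison with a trajectory pinned at regular times is close to the synchronization argument of \cite{LGW}. Bounded regret in hindsight is a uniform version of Gale's notion of a good program \cite{Gale}. The main new steps are Lemmas \ref{lem:window} and \ref{lem:cut}. They bound the cost of rerouting an arbitrary trajectory through the set-point, without any margin in the constraints or in the envelope.

Section \ref{sec:pro} states the problem and Section \ref{sec:scheme} describes the controller. Section \ref{sec:main} proves the main theorem. Section \ref{sec:limits} gives the converse results and the formula for the best saving. Section \ref{sec:hvac} treats the building model, and Section \ref{sec:con} concludes.

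Throughout, $\|\cdot\|$ is the Euclidean norm and $[s,t)$ is an interval of integers, with $t=\infty$ allowed. A state and an input are written together as $z=(x,u)$, and $\Pi z:=x$. For sequences $p$ and $b$, let $\|p-b\|_{[s,t)}:=\sum_{s\le k<t}\|p(k)-b(k)\|$. A positive definite function is continuous, zero at the origin and positive elsewhere.

\section{Preliminaries and problem statement}\label{sec:pro}
The plant is
\begin{align}
x(t+1)=f(z(t)),\qquad z(t)=(x(t),u(t))\in Z\subset\R^{n}\times\R^{n_u}.
\end{align}
Coordinates are centered at the desired steady state, so $f(0)=0$. This steady state need not be economically optimal. The economic cost at time $t$ is $l_t:Z\to\R$, and at that time the controller knows $l_0,\dots,l_{t+N-1}$. The following assumptions hold throughout.

\textbf{A1.} The state is measured, $f$ is $C^1$ near $0$, and its Jacobian $[A\ B]$ at $0$ is a controllable pair.

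\textbf{A2.} The map $f$ and all costs $l_t$ are continuous.

\textbf{A3.} The set $Z$ is compact and has $0$ as an interior point.

\textbf{A4.} A compact set $X_f\ni0$ and a law $\kappa_f$ satisfy $(x,\kappa_f(x))\in Z$ and $f(x,\kappa_f(x))\in X_f$ for all $x\in X_f$.

\textbf{A5.} Positive definite functions $l_f$ and $\gamma$ satisfy $l_f(f(x,\kappa_f(x)))\le l_f(x)-\gamma(x)$ on $X_f$.

These follow from the assumptions of \cite{WH}, where $Z=X\times U$ and $l_t=l_e$ is fixed. The pair $(A,B)$ is not defined there, and A1 is our reading of that assumption.

A \emph{path} on $[s,t)$ is a sequence $p(k)\in Z$ whose consecutive terms satisfy $\Pi p(k+1)=f(p(k))$. It goes from $\Pi p(s)$ and, if $t<\infty$, to $f(p(t-1))$. Fix $N_0\ge1$, and let $\D$ be the set of states from which some path reaches $X_f$ in $N_0$ steps. This is the feasible domain of \cite{WH} for the horizon $N_0$. Put $R:=\max_{z\in Z}\|z\|$. A \emph{plant constant} is a number that depends only on $f$, $Z$, $N_0$ and the data in A4--A5.

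An \emph{envelope} is a nonincreasing sequence $\xi=(\xi_t)_{t\ge0}$ with limit $0$. A path is \emph{admissible} if $\|p(k)\|\le\xi_k$ throughout its interval. Let $\A(x_0,\xi)$ be the set of admissible paths on $[0,\infty)$ from $x_0$. It is compact under pointwise convergence. The \emph{regret} of a path $z$ from $x_0$ at time $T$ is
\begin{align}
\Reg_T(z):=\sum_{t<T}l_t(z(t))-\min_{b\in\A(x_0,\xi)}\sum_{t<T}l_t(b(t)).
\end{align}
The aim is an admissible closed loop whose regret is small for every $T$.

Even with all costs known in advance, a single path need not be good for every $T$. The unavoidable loss is the \emph{hindsight regret}
\begin{align}
\omega(x_0,\xi):=\sup_{(l_t)}\ \inf_{z\in\A(x_0,\xi)}\ \sup_{T\ge0}\Reg_T(z),
\end{align}
where the first supremum is over sequences of $1$-Lipschitz costs. With $\xi^{t}:=(\xi_{t+k})_{k\ge0}$ and the convention $0/0=0$, set
\begin{align}
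\Omega(x_0,\xi):=\max\Big\{\frac{\omega(x_0,\xi)}{\xi_0},\ \sup_{t\ge0}\frac{\omega(0,\xi^t)}{\xi_t}\Big\}.
\end{align}
These quantities are used only in the analysis.

\section{Economic MPC with Lyapunov-based constraints}\label{sec:scheme}
This section first identifies envelopes that can be met, and then gives the online problem.

\subsection{The non-monotonic Lyapunov bound}
We start with two standard consequences of the assumptions.

\begin{lemma}\label{lem:local}
There are plant constants $\rho>0$, $G\ge1$, $\Gamma>0$ and an integer $\nu\ge1$ with the following properties.\\
(i) The ball $\|z\|\le2\rho$ lies in $Z$, and $f$ is Lipschitz on it. Whenever $\|x\|,\|x'\|\le\rho$, there is an $n$-step path from $x$ to $x'$ whose terms have norm at most $G\max\{\|x\|,\|x'\|\}$.\\
(ii) From each $x_0\in\D$ there is a path $\bar z$ on $[0,\infty)$ with $\|\bar z(t)\|\le\Gamma\|x_0\|$ for all $t$ and $\bar z(t)=0$ for $t\ge\nu$.
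\end{lemma}
\textbf{Proof of Lemma \ref{lem:local}:} (i) Consider the map that sends an initial state and $n$ inputs to the pair of initial and final states. By A1 it is $C^1$ near $0$ and its derivative at $0$ is onto. It therefore has a local $C^1$ right inverse that fixes $0$. The resulting inputs and intermediate states are Lipschitz in $(x,x')$, and it suffices to take $\rho$ small.

(ii) If $\|x_0\|\le\rho$, use (i). Otherwise go to $X_f$ in $N_0$ steps and apply $\kappa_f$. While $\|x\|\ge\rho$, each step lowers $l_f$ by at least a fixed positive amount. Since $l_f$ is bounded on $X_f$, the state has norm at most $\rho$ after a bounded number of steps, and (i) applies. Take $\Gamma=\max\{G,R/\rho\}$. $\Box$

Call a pair $(x_0,\xi)$ with $x_0\in\D$ \emph{compatible} if some $\bar z\in\A(x_0,\xi)$ vanishes from time $\nu$ on. By Lemma \ref{lem:local}, the condition $\xi_{\nu-1}\ge\Gamma\|x_0\|$ is sufficient. In particular, $(0,\xi)$ is always compatible. The envelope that corresponds to a decrease every $m$ steps is
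\begin{align}\label{eq:stair}
\xi_t=\xi_0\tau^{\lfloor t/m\rfloor},\qquad m\ge1,\quad\tau\in(0,1).
\end{align}
Along an admissible path it satisfies $\xi_{t+m}\le\xi_t-(1-\tau)\|x(t)\|$. Thus $\xi_t$ is a non-monotonic Lyapunov function in the sense in which the parameter $\xi_t$ of \cite{WH} is one. No function of the state or of the plan is required to decrease at each step.

\subsection{The proposed economic MPC scheme}
For any horizon $N\ge1$, put
\begin{align}
M:=\lceil N/2\rceil,\qquad d_t:=M\lfloor(t+N)/M\rfloor .
\end{align}
Then $t<d_t\le t+N$ and $d_{t+1}\in\{d_t,d_t+M\}$. The online problem is
\begin{subequations}
\begin{align}
\mathbb P_t:\quad\min_p\ &\sum_{k=t}^{d_t-1}l_k(p(k))\\
\textrm{s.t. }&p\text{ is a path on }[t,d_t)\text{ from }x(t)\text{ to }\Pi\bar z(d_t),\\
&\|p(k)\|\le\xi_k,\quad k\in[t,d_t).
\end{align}
\end{subequations}
Its terminal state is the set-point as soon as $d_t\ge\nu$.

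\begin{algorithm}[H]
\caption{Economic MPC with an envelope and a cyclic horizon}\label{algo}
\begin{algorithmic}[1]
\State \textit{Initialization}: Given $x(0)=x_0\in\D$, choose a compatible envelope $\xi$ and an associated path $\bar z$. Put $t=0$.
\State Compute any global minimizer $p^*_t$ of $\mathbb P_t$ and apply the input in $z(t):=p_t^*(t)$.
\State Increase $t$ by one, measure $x(t)$ and return to Step 2.
\end{algorithmic}
\end{algorithm}

Two examples show why the algorithm of \cite{WH} has to be modified. Take $f(x,u)=u$, $Z=[-1,1]^2$, $X_f=[-1,1]$, $N\ge2$ and $x(0)=0$. For $l_e=-u$, its first problem has no active Lyapunov constraint and returns $u(0)=1$, so the origin is not stable. Next let $l_t=|u|$ for $t<N$ and $l_t=-u$ afterwards. The first plan is then zero. The algorithm never lets the quantity $V^\delta-\beta J^\delta$ of \cite{WH} increase, and this quantity bounds the tracking cost at the next predicted step. The state therefore stays at zero for every $m$, although paths in \eqref{eq:stair} with a fixed $\xi_0>0$ save an amount of order $m$.

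\section{Recursive feasibility, stability and regret}\label{sec:main}
Feasibility follows from the usual shifting argument.

\begin{lemma}\label{lem:feas}
Along Algorithm \ref{algo}, every problem $\mathbb P_t$ has a minimizer.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:feas}:} The restriction of $\bar z$ to $[0,d_0)$ is feasible for $\mathbb P_0$. The path $p_t^*$ on $[t+1,d_t)$, followed by $\bar z$ on $[d_t,d_{t+1})$, is feasible for $\mathbb P_{t+1}$. The feasible sets are compact and the costs are continuous. $\Box$

To bound the regret, a competing path has to be rerouted through the set-point. This is delicate because that path may lie on the boundary of both $Z$ and the envelope. The next lemma does it near the set-point for every plant, and globally under the following optional condition.

\textbf{(S)} The map $f$ is linear, and for some $\rho_0>0$ the set $Z$ contains every segment from a point of $Z$ to a point of norm at most $\rho_0$.

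By A3, (S) holds if $f$ is linear and $Z$ is convex.

\begin{lemma}\label{lem:window}
There are plant constants $\bar r\in(0,\infty]$ and $K_0<\infty$, with $\bar r=\infty$ under (S), such that the following holds. Let $b$ be admissible on $[s,\infty)$, let $\xi_s\le\bar r$, and let $s<t\le\infty$. Then there is an admissible path $p$ on $[s,t)$ from $0$, ending at $0$ if $t<\infty$, with $\|p-b\|_{[s,t)}\le K_0\xi_s$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:window}:} We multiply $b$ by a weight that rises from $0$ and returns to $0$, and use the resulting margin to repair the dynamics. Replacing $\xi_k$ by $\min\{\xi_k,R\}$, assume that $\xi_k\le R$.

By controllability, for each $\Delta\in\R^n$ the linearized system has an $n$-step trajectory from $0$ to $-\Delta$ that depends linearly on $\Delta$. Write its state-input pairs, in order, as $H_{n-1}\Delta,\dots,H_0\Delta$. Then
\begin{align}\label{eq:H}
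\Pi H_{n-1}=0,\qquad[A\ B]H_j=\Pi H_{j-1}\quad(1\le j<n),\qquad[A\ B]H_0=-I .
\end{align}
Put $\sigma=\min\{1/G,\rho/R\}$, and under (S) decrease $\sigma$ so that also $\sigma\le\rho_0/R$. Choose $q\in(0,1)$ and $\varepsilon>0$ with
\begin{align}\label{eq:q}
q^{1-n}\,(q^{-1}-1+3\varepsilon)\sum_{j<n}\|H_j\|\le\sigma .
\end{align}
Let $e(z):=f(z)-[A\ B]z$. Under (S) we have $e=0$ and take $\bar r=\infty$. Otherwise use A1 to choose $\bar r\in(0,\rho]$ such that $e$ is $\varepsilon$-Lipschitz on the ball of radius $\bar r$.

Let $s'=s+n$. If $t\le s'$, the zero path has error at most $n\xi_s$. Suppose that $s'<t<\infty$, and for $s'\le k\le t$ define
\[
\mu_k:=\max\{q^{k-s'},q^{t-k}\},\qquad w_k:=1-\mu_k .
\]
Then $w_{s'}=w_t=0$ and $q\mu_k\le\mu_{k+1}\le\mu_k/q$. Let $Y$ be the compact convex set of sequences $y$ on $[s',t)$ with $\|y(k)\|\le\sigma\mu_k\xi_k$. For $y\in Y$ put
\[
p(k):=w_kb(k)+y(k).
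\]
This is a convex combination of $b(k)$ and a point of norm at most $\sigma\xi_k$. Hence $\|p(k)\|\le\xi_k$ and $\|p(k)-b(k)\|\le2\mu_k\xi_k$. Also $p(k)\in Z$, either by (S) or because $\xi_k\le\rho$.

Define the defect
\[
\Delta(k):=(w_k-w_{k+1})\Pi b(k+1)+e(p(k))-w_ke(b(k)),\qquad k\in[s',t),
\]
and $\Delta(k):=0$ for $k\ge t$. Its last two terms equal $e(p(k))-e(b(k))+\mu_ke(b(k))$. Therefore
\[
\|\Delta(k)\|\le(q^{-1}-1+3\varepsilon)\mu_k\xi_k .
\]
For $0\le j<n$ and $k+j<t$ we have $\mu_{k+j}\xi_{k+j}\le q^{1-n}\mu_k\xi_k$. By \eqref{eq:q}, the continuous map
\[
y\mapsto\Big(\sum_{j<n}H_j\Delta(k+j)\Big)_{k\in[s',t)}
\]
sends $Y$ into itself. Brouwer's theorem gives a fixed point $y$. With $y(t):=0$, the identities \eqref{eq:H} give $\Pi y(k+1)=[A\ B]y(k)+\Delta(k)$. Consequently
\begin{align*}
f(p(k))&=w_k\big(\Pi b(k+1)-e(b(k))\big)+[A\ B]y(k)+e(p(k))\\
&=w_{k+1}\Pi b(k+1)+\Pi y(k+1).
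\end{align*}
Thus $p$ is an admissible path on $[s',t)$ that ends at $0$.

Its initial state has norm at most $\sigma\xi_{s'}\le\rho$. Lemma \ref{lem:local}(i) joins $0$ to this state on $[s,s')$ with norms at most $G\sigma\xi_{s'}\le\xi_{s'}$, which is admissible. The total error is at most $K_0\xi_s$ with $K_0=2n+4/(1-q)$. For $t=\infty$, take a pointwise convergent subsequence of these paths as $t\to\infty$ and use Fatou's lemma. $\Box$

Far from the set-point, scaling a path of a nonlinear plant need not work. The next lemma obtains the rerouted path from the hindsight problem instead.

\begin{lemma}\label{lem:cut}
There is a plant constant $C_1$ such that the following holds. For every compatible pair $(x_0,\xi)$, every $b\in\A(x_0,\xi)$ and every $s\ge\nu$, some $p\in\A(x_0,\xi)$ satisfies
\begin{align}\label{eq:cut}
\Pi p(s)=0,\qquad\|p-b\|_{[0,\infty)}\le C_1\big(\xi_0+\omega(x_0,\xi)\big).
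\end{align}
If $\xi_\nu\le\bar r$, the term $\omega(x_0,\xi)$ can be omitted.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:cut}:} If $\xi_\nu\le\bar r$, use $\bar z$ on $[0,\nu)$ and Lemma \ref{lem:window} on $[\nu,s)$ and on $[s,\infty)$. The error is at most $(2\nu+2K_0)\xi_0$.

Now let $\xi_\nu>\bar r$. We may assume that $\omega:=\omega(x_0,\xi)$ is finite. Let $T^*>\nu$ be the first time with $\xi_{T^*}\le\bar r$, and set
\[
C_0:=\omega+R,\quad\rho':=\min\{\rho,\bar r/G\},\quad h:=2n+\lceil3C_0/\rho'\rceil,\quad E:=2C_0+4R(\nu+h).
\]
An \emph{arrival} at $s$ is an admissible path on $[0,s)$ from $x_0$ to $0$. A \emph{departure} at $s$ is an admissible path on $[s,\infty)$ from $0$. The error of either is its summed distance from $b$ on its interval. An arrival and a departure at $s$ concatenate to a path of the required kind.

\emph{Claim.} If $s+h\le T^*$ and there is an arrival at $s$ with error at most $E$, then there is an arrival at $s+h$ with error at most $E$, and a departure at $s$ with error at most $3Rh+C_0$.

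To prove the claim, put $a:=2C_0/E\le1$ and consider the $1$-Lipschitz costs
\[
l_t(z)=\begin{cases}a\|z-b(t)\|,&t<s,\\ \|z\|,&s\le t<s+h,\\ \|z-b(t)\|,&t\ge s+h.\end{cases}
\]
Since $C_0>\omega$, some $z\in\A(x_0,\xi)$ has $\Reg_T(z)\le C_0$ for all $T$. We make three comparisons. The first is with $b$ at $T=s$. The second is with the given arrival, extended by zero, at $T=s+h$. The third is with $b$ as $T\to\infty$. All costs are nonnegative, so these comparisons give, respectively,
\begin{align}
\|z-b\|_{[0,s)}&\le C_0/a=E/2,\label{eq:c1}\\
\|z\|_{[s,s+h)}&\le aE+C_0=3C_0,\label{eq:c2}\\
\|z-b\|_{[s+h,\infty)}&\le Rh+C_0.\label{eq:c3}
\end{align}
By \eqref{eq:c2} and the choice of $h$, some $s_1\in[s+n,s+h-n)$ has $\|z(s_1)\|\le\rho'$. Lemma \ref{lem:local}(i) joins $\Pi z(s_1)$ and $0$ in either direction in $n$ steps, with norms at most $\bar r$. These connections are admissible before time $T^*$.

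For the arrival, follow $z$ until $s_1$, go to $0$, and rest there until $s+h$. By \eqref{eq:c1} the error is at most $E/2+2Rh\le E$. For the departure, rest at $0$ on $[s,s_1-n)$, go to $\Pi z(s_1)$, and follow $z$. By \eqref{eq:c3} the error is at most $3Rh+C_0$. This proves the claim.

For $\nu\le s<\nu+h$, the path $\bar z$ gives an arrival with error at most $2R(\nu+h)\le E$. By induction, arrivals with error at most $E$ exist for all $\nu\le s\le T^*$. For $s>T^*$, extend the arrival at $T^*$ by Lemma \ref{lem:window}, which adds at most $K_0\bar r$.

The claim supplies the departures for $\nu\le s\le T^*-h$. For $s>T^*-h$, rest at $0$ until $\max\{s,T^*\}$ and then use Lemma \ref{lem:window}. This departure has error at most $Rh+K_0\bar r$.

In every case the total error is at most $E+3Rh+C_0+2K_0\bar r$. This is bounded by a plant constant times $1+\omega$. Since $1<\xi_0/\bar r$, we obtain \eqref{eq:cut}. $\Box$

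The lemma can be iterated. Put $K:=C_1$ if $\xi_\nu\le\bar r$, and $K:=C_1(1+\Omega(x_0,\xi))$ otherwise. Let $0=t_0<t_1<\dots<t_J$ have gaps of at least $\nu$. After a path has been rerouted at $t_j$, its tail belongs to $\A(0,\xi^{t_j})$. That tail can be rerouted at $t_{j+1}$ with error at most $K\xi_{t_j}$, and the earlier part is unchanged. Hence for each $b\in\A(x_0,\xi)$ there is $p\in\A(x_0,\xi)$ with
\begin{align}\label{eq:multi}
\Pi p(t_1)=\dots=\Pi p(t_J)=0,\qquad\|p-b\|_{[0,\infty)}\le K\sum_{j<J}\xi_{t_j}.
\end{align}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that A1--A5 hold and that $(x_0,\xi)$ is compatible. Let $N\ge1$, and let $z$ be a closed loop of Algorithm \ref{algo}.\\
(i) The problem $\mathbb P_t$ is feasible for all $t\ge0$.\\
(ii) For $k\in[t,d_t)$ we have $\|p_t^*(k)\|\le\xi_k$. Thus the closed loop and all predictions converge to the steady state.\\
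(iii) For every $x_0\in\D$, $m\ge1$ and $\tau\in(0,1)$, the envelope \eqref{eq:stair} with $\xi_0=\Gamma\tau^{-\lfloor(\nu-1)/m\rfloor}\|x_0\|$ is compatible. With this initialization the closed loop is exponentially stable on $\D$, in the sense that
\[
\|z(t)\|\le\Gamma\,\tau^{\lfloor t/m\rfloor-\lfloor(\nu-1)/m\rfloor}\|x_0\|,\qquad t\ge0.
\]
(iv) There is a plant constant $C$ such that, if all $l_t$ are $L$-Lipschitz, then for every $T$
\begin{align}\label{eq:main}
\Reg_T(z)\le C'L\Big(\xi_0+\frac1N\sum_{t<T}\xi_t\Big)
\end{align}
with $C'=C(1+\Omega(x_0,\xi))$.\\
(v) If $\xi_\nu\le\bar r$, then (iv) holds with $C'=C$. Under (S) this covers every compatible pair.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:main}:} Part (i) is Lemma \ref{lem:feas}, and (ii) follows from the constraints of $\mathbb P_t$. In (iii) we have $\xi_{\nu-1}=\Gamma\|x_0\|$, so the pair is compatible and (ii) gives the estimate.

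We prove (iv) and (v) together, with $K$ as in \eqref{eq:multi} and $C=4\max\{C_1,\nu\}$. Two admissible paths differ by at most $2\xi_t$ at time $t$, so $\Reg_T(z)\le2L\sum_{t<T}\xi_t$. This implies \eqref{eq:main} if $T<\nu$. It also does so if $M<\nu$, because then $N<2\nu$. Assume from now on that $T,M\ge\nu$. All terminal states are then $0$.

Fix $b\in\A(x_0,\xi)$. Let $y\in\A(x_0,\xi)$ equal $z$ on $[0,T)$, $p_T^*$ on $[T,d_T)$, and zero afterwards. Reroute both $b$ and $y$ through $0$ at time $T$ by Lemma \ref{lem:cut}. Join the part of the first path before $T$ to the part of the second from $T$ on. Apply \eqref{eq:multi} to the joined path at the times $M,2M,\dots,d_T$. The result is a path $p\in\A(x_0,\xi)$ whose state is zero at these times, and
\begin{align}\label{eq:dist}
\|p-b\|_{[0,T)}+\|p-y\|_{[T,d_T)}\le2K\xi_0+K\sum_{0\le jM<d_T}\xi_{jM}\le K\Big(4\xi_0+\frac2N\sum_{t<T}\xi_t\Big).
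\end{align}
For the last inequality, note that $\xi_{jM}\le M^{-1}\sum_{t\in[(j-1)M,jM)}\xi_t$ for $0<jM\le T$. The remaining indices are $j=0$ and at most one other, because $d_T-M\le T+M$.

Define the cost already paid plus the cost planned,
\[
\Phi_t:=\sum_{k<t}l_k(z(k))+\sum_{k\in[t,d_t)}l_k(p_t^*(k)).
\]
The restriction of $p$ to $[0,d_0)$ is feasible for $\mathbb P_0$. For $t<T$, the tail of $p_t^*$ followed by $p$ on $[d_t,d_{t+1})$ is feasible for $\mathbb P_{t+1}$. By optimality,
\[
\Phi_0\le\sum_{k<d_0}l_k(p(k)),\qquad\Phi_{t+1}\le\Phi_t+\sum_{k\in[d_t,d_{t+1})}l_k(p(k)).
\]
Summation gives
\[
\sum_{k<T}l_k(z(k))+\sum_{k\in[T,d_T)}l_k(y(k))=\Phi_T\le\sum_{k<d_T}l_k(p(k)).
\]
Hence $\sum_{k<T}\big(l_k(z(k))-l_k(b(k))\big)$ is at most $L$ times the left side of \eqref{eq:dist}. Since $b$ was arbitrary, \eqref{eq:main} follows. $\Box$

Parts (i) and (ii) give the conclusions of \cite[Theorem 2]{WH} for the new scheme on the same domain. For the envelope \eqref{eq:stair}, the bound \eqref{eq:main} yields
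\begin{align}\label{eq:mN}
\sup_T\Reg_T(z)\le C'L\xi_0\Big(1+\frac{m}{(1-\tau)N}\Big).
\end{align}
The theorem also compares Algorithm \ref{algo} with any other convergent controller. If that controller produces the path $b$ from $x_0\in\D$, take $\bar z$ from Lemma \ref{lem:local} and $\xi_t=\sup_{k\ge t}\max\{\|b(k)\|,\|\bar z(k)\|\}$. This envelope is compatible and admits $b$. From time $\nu$ on, it is the smallest envelope that does so.

\section{Limits of economic performance}\label{sec:limits}
This section shows in what sense \eqref{eq:main} is best possible, and then determines the best saving for a fixed cost. For $r\in(0,\infty]$, let $\I_r$ be the class of compatible pairs with $\xi_\nu\le r$. A controller has \emph{preview} $N$ if $u(t)$ depends on the costs only through $l_0,\dots,l_{t+N-1}$. It may know the plant and the envelope, and it may use unlimited computation.

\begin{theorem}\label{thm:lower}
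Suppose that A1--A5 hold.\\
(i) There is a plant constant $c>0$ with the following property. Let $x_0=0$ and $\xi_0\le R$. For every $T$ and every controller with preview $N$, possibly randomized, some sequence of $1$-Lipschitz costs gives
\[
\mathbb E\,\Reg_T\ge c\Big(\frac1{N+2n+1}\sum_{t<T}\xi_t-\xi_0\Big).
\]
(ii) For each $r\in(0,\infty]$, the following are equivalent.
\begin{itemize}
\item[(a)] The ratio $\omega(x_0,\xi)/\xi_0$ is bounded on $\I_r$.
\item[(b)] Algorithm \ref{algo} satisfies \eqref{eq:main} with one constant $C'$ for all pairs in $\I_r$, all $N$, $T$, $L$ and all $L$-Lipschitz cost sequences.
\item[(c)] Some family of deterministic controllers, indexed by $N$ and with admissible closed loops, has the property in (b).
\end{itemize}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:lower}:} (i) We first find other steady states. By controllability, $[A-I\ \ B]$ has rank $n$. Near $0$, the solutions of $f(z)=\Pi z$ therefore form a $C^1$ manifold of dimension $n_u$ with tangent space $\ker[A-I\ \ B]$. Since $B\ne0$, this space is not contained in $\{0\}\times\ker B$, so some tangent vector has a nonzero state component. Following a curve with this tangent, we find $c_1>0$ and, for each $a\in[0,R]$, a steady state $z^a$ with
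\[
\|z^a\|\le\min\{\rho,a/G\},\qquad\|\Pi z^a\|\ge c_1a .
\]
Let $\lambda\ge1$ be a Lipschitz constant of $f$ on the ball of radius $2\rho$, and put $\eta:=c_1a/(1+\lambda)\le\rho$. Call two points \emph{near} if their distance is less than $\eta$. No point is near both $0$ and $z^a$. If $z(t)$ is near one of them, then $x(t+1)$ is within $\lambda\eta$ of its state component, so $z(t+1)$ is not near the other.

We now use the standard device of random costs. Divide time into rounds of length $P:=N+2n+1$. In round $j=1,\dots,\lfloor T/P\rfloor$, put $a=\xi_{jP}$ and count time from the start of the round. Let $p$ go from $0$ to $\Pi z^a$ in $n$ steps, equal $z^a$ at the times $n,\dots,n+N$, and return to $0$ in $n$ steps. By Lemma \ref{lem:local}(i), $p$ can be chosen admissible. A fair coin, independent of everything else, selects either $p$ or the zero path. At time $n+N$ the cost is the distance to the selected path. At every other time $k$ of the round it is $\min\{\|z\|,\|z-p(k)\|\}$. After the last round all costs are zero.

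The concatenation of the selected paths, extended by zero, is admissible and costs nothing. If the controller pays less than $\eta$ in a round, each of $z(n),\dots,z(n+N)$ is near $0$ or $z^a$, and the last is near the selected one. Then $z(n)$ is also near the selected one. But $z(n)$ is independent of the coin, so this has probability at most $1/2$. The expected cost of the round is thus at least $\eta/2$. With $c=c_1/(2+2\lambda)$, the expected regret is at least
\[
c\sum_{j=1}^{\lfloor T/P\rfloor}\xi_{jP}\ge c\Big(\frac1P\sum_{t<T}\xi_t-\xi_0\Big).
\]
Some outcome of the coins gives at least this average.

(ii) If $(x_0,\xi)\in\I_r$, then $(0,\xi^t)\in\I_r$ for all $t$. So (a) bounds $\Omega$ on $\I_r$, and Theorem \ref{thm:main}(iv) gives (b). Clearly (b) implies (c). Assume (c), and fix a pair in $\I_r$ and $1$-Lipschitz costs. As $N\to\infty$, a subsequence of the closed loops converges pointwise to some $z\in\A(x_0,\xi)$. Passing to the limit in \eqref{eq:main} for each fixed $T$ gives $\Reg_T(z)\le C'\xi_0$. Hence $\omega(x_0,\xi)\le C'\xi_0$, which is (a). $\Box$

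By part (i), the order $m/N$ in \eqref{eq:mN} cannot be improved for any plant once $m\ge2(N+2n+1)$. Call $r$ \emph{regular} if the conditions in part (ii) hold. By Theorem \ref{thm:main}(v), every $r\le\bar r$ is regular.

Large radii need not be regular. Take $f(x,u)=x^2+u$ and $Z=[-1,1]\times[-\frac18,\frac18]$. The assumptions hold with $X_f=[-\frac14,\frac14]$, $\kappa_f(x)=-x^2$ and $l_f=\gamma=x^2$. The state $1$ can be held for any number $T$ of steps and then steered to $0$ in four steps, so $1\in\D$ for $N_0=4$. A path from $0$ never leaves $X_f$. Let $x_0=1$, and let $\xi_t=2$ for $t<T+4$ and $\xi_t=0$ afterwards. Rerouting the held path at time $\nu$ has error at least $3(T-\nu)/4$. By Lemma \ref{lem:cut}, $\omega$ is unbounded in $T$, so $r=2$ is not regular.

Now let the cost be fixed, $l_t=l_e$, and normalized by $l_e(0)=0$. The \emph{saving} of a path $b$ is $-\sum_tl_e(b(t))$. Let $W_T(a)$ be the largest saving of a $T$-step path from $0$ to $0$ whose terms have norm at most $a$. The best saving rate at amplitude $a$ is
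\[
g(a):=\sup_{T\ge1}W_T(a)/T .
\]

\begin{theorem}\label{thm:law}
Suppose that A1--A5 hold, $l_e$ is $L$-Lipschitz and $r$ is regular. Let $(x_0,\xi)$ be compatible, where $\xi$ is given by \eqref{eq:stair} with $\xi_0\le r$ and $m\ge2\nu$. Let $S^*$ be the supremum of the saving over $\A(x_0,\xi)$, and let $S_N$ be the saving of Algorithm \ref{algo}. Then
\begin{align}
\Big|S^*-m\sum_{k\ge0}g(\tau^k\xi_0)\Big|&\le\frac{C_rL\xi_0}{1-\tau},\label{eq:law}\\
0\le S^*-S_N&\le\frac{C_rL\xi_0}{1-\tau}\Big(1+\frac mN\Big),\label{eq:gap}
\end{align}
where $C_r$ depends only on $r$ and the plant data.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:law}:} The envelope is summable and $0\le g(a)\le La$, so all the series converge. Letting $T\to\infty$ in condition (b) gives \eqref{eq:gap}. By condition (a), the estimate \eqref{eq:multi} holds on $\I_r$ with one constant $K$.

Concatenation gives $W_{T+T'}(a)\ge W_T(a)+W_{T'}(a)$, so $W_T(a)/T\to g(a)$ by Fekete's lemma. For $a\le r$ and $T\ge\nu$, consider the envelope that equals $a$ before time $T+T'$ and $0$ afterwards. Rerouting at $T$ gives $W_{T+T'}(a)\le W_T(a)+W_{T'}(a)+KLa$. Thus $W_{jT}(a)\le j(W_T(a)+KLa)$. Dividing by $j$ and letting $j\to\infty$ yields
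\begin{align}\label{eq:W}
Tg(a)-KLa\le W_T(a)\le Tg(a).
\end{align}

To bound $S^*$ from below, follow $\bar z$ on $[0,\nu)$ and use the best admissible paths from $0$ to $0$ on $[\nu,m),[m,2m),\dots$. By \eqref{eq:W}, the saving is at least
\[
m\sum_{k\ge0}g(\tau^k\xi_0)-2\nu L\xi_0-\frac{KL\xi_0}{1-\tau}.
\]
For the upper bound, apply \eqref{eq:multi} to any $b\in\A(x_0,\xi)$ at the times $\nu,m,2m,\dots,Jm$. This changes the saving by at most $2KL\xi_0/(1-\tau)$. The new path saves at most $\nu L\xi_0$ on $[0,\nu)$, at most $m\sum_kg(\tau^k\xi_0)$ on $[\nu,Jm)$, and at most $L\sum_{t\ge Jm}\xi_t$ afterwards. Letting $J\to\infty$ proves \eqref{eq:law}. $\Box$

For fixed $\xi_0$ and $\tau$ there are thus two cases. If $g(\xi_0)=0$, the saving is bounded however slowly the state converges. If $g(\xi_0)>0$, the best saving grows linearly in $m$, and for large $m$ Algorithm \ref{algo} collects the fraction $1-O(1/N+1/m)$ of it.

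Non-monotonic motion can be essential. Take $f(x,u)=u$, $Z=[-1,1]^2$ and $l_e=-\big||u|-|x|\big|$. The path $(0,a),(a,0)$ shows that $g(a)\ge a$ for $a\le1$. In contrast, a path along which $|x(t)|$ never increases saves at most $|x(0)|$.

\section{The application to HVAC systems}\label{sec:hvac}
The two-zone building of \cite{WH} has bilinear dynamics. This section verifies that it satisfies (S) after a change of input, so that no smallness condition on the envelope is needed. Uncentered coordinates are used here.

\subsection{Thermal model for the zones}
Let $x_i$ be the temperature and $u_i$ the air flow of zone $i$. The flows satisfy $u_i\ge0$ and $u_1+u_2\le3.2$, and we take the temperature range $X=[20,32]^2$. The supply air is at $15^\circ$C.\footnote{This value is given in the parameter table of \cite{WH} and agrees with the steady-state input reported there. The discretized model in \cite{WH} prints $16$.} With the new input $v_i=(x_i-15)u_i$, the model reads
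\[
x^+=Ax-0.0663\,v+0.3038\,\mathbf 1,\qquad A=\begin{bmatrix}0.9940&0.0047\\0.0047&0.9940\end{bmatrix},\qquad\mathbf 1=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The set-point is $x_s=(24,25)$, with flows $u_s\approx(0.465,0.402)$. In the variable $z=(x-x_s,v-v_s)$ the plant is linear and satisfies A1--A3.

On $X$, the components of $(A-I)x+0.3038\,\mathbf 1$ lie in $[0.20,0.34]$. The input that gives $x^+-x_s=0.99(x-x_s)$ therefore has $0\le v_i\le6.4$ and $u_i\le1.3$. Hence A4--A5 hold with $X_f=X$, $l_f=\|x-x_s\|^2$ and $\gamma=0.01\,l_f$. In particular, $\D=X$.

The flow constraint is not convex in $(x,v)$, but (S) holds. Take any feasible point with temperatures $x_i$ and flows $u_i$. Take a second point so close to the steady state that $x_i'-15\in[8.9,10.1]$ and $u_i'\in[0,0.5]$. Their combination in $(x,v)$ with weights $w$ and $1-w$ has the flows $(1-\theta_i)u_i+\theta_iu_i'$, where
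\[
\theta_i=\frac{(1-w)(x_i'-15)}{wx_i+(1-w)x_i'-15}\in[0,1].
\]
The denominators lie in $[5,17]$, so $\max_i\theta_i\le4\theta$ with $\theta:=\min_i\theta_i$. The total flow is at most $3.2(1-\theta)+0.5\cdot5\theta\le3.2$. The other constraints are convex.

\subsection{Economic cost}
On $X$, the power consumption used in \cite{WH} is
\[
\bar\kappa(u_1+u_2)^3+\frac{c_p}{\bar\eta_c}(v_1+v_2)+\frac{c_p}{\bar\eta_h}\sum_iu_i(32-x_i),
\]
with $\bar\kappa\ge0$ and $c_p,\bar\eta_c,\bar\eta_h>0$. It is Lipschitz in $(x,v)$ on the constraint set, uniformly so after multiplication by bounded time-varying prices. Theorem \ref{thm:main}(v) thus gives \eqref{eq:mN} for every initial temperature in $X$ and every compatible envelope \eqref{eq:stair}, with $C'$ independent of $m$ and $N$.

For a constant positive price, consider the steady state $x_s+s\mathbf 1$ with small $s>0$. Each $v_i$ is lower by $0.0013s/0.0663$, and $u_i$ and $32-x_i$ are lower as well. The consumption is therefore strictly smaller than at the set-point. Given $a>0$, Lemma \ref{lem:local}(i) lets a path of amplitude at most $a$ visit such a steady state, stay for any length of time, and return. Thus $g(a)>0$. By Theorem \ref{thm:law}, for fixed $\xi_0>0$ and $\tau$ the largest energy saving grows linearly in $m$, and Algorithm \ref{algo} collects the fraction $1-O(1/N+1/m)$ of it.

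\section{Conclusion}\label{sec:con}
An envelope constraint and a cyclic horizon strengthen the convergence guarantee of \cite{WH} to exponential stability at a prescribed rate. For Lipschitz costs and envelopes within a regular radius, the regret is $O(1+m/N)$, and the best saving for a fixed cost is known up to a remainder bounded in $m$. Small radii are regular for every plant satisfying A1--A5. All radii are regular for linear plants with convex constraints and for the building model. At a radius that is not regular, no deterministic controller has the uniform guarantee. The analysis assumes an exact model and global solutions of the online problems. The lower bounds use time-varying costs, and they do not exclude faster rates for a cost that is fixed and known in advance.

\end{document}
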